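# A Tight Approximation Threshold for Least-Squares DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning a directed acyclic graph (DAG) minimize the least-squares loss over acyclic weight matrices. The known guarantees for this problem assume equal or monotone noise variances. We determine how well it can be solved with no such assumption. For covariance matrices with condition number at most $\kappa$, we prove that the classical top-down algorithm comes within a factor $8\kappa/\ln^2\kappa$ of the global minimum. We also prove that, for every large fixed $\kappa$, achieving a factor $c\kappa/\ln^2\kappa$ is NP-hard, where $c>0$ is an absolute constant. Thus no polynomial-time method improves on top-down by more than a constant factor in the worst case, unless P = NP. Exact minimization is NP-hard for every fixed $\kappa>1$. The main lower bound involves a loss resembling the one that Sun, Fang and Schwing used to analyze relativistic GANs. We show that a covariance matrix can simulate a pairing loss, in which acyclic parts are almost free and cycles are expensive.

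## 1 Introduction

Linear structural equation models describe a random vector $X\in\mathbb R^d$ by a weighted DAG. A common way to fit one is to minimize $\mathbb E\|X-W^\top X\|^2$ over matrices $W$ with acyclic support. This is the data-fitting term of NOTEARS [27] and DAGMA [3], and its minimizer is called the minimum-trace DAG [2]. The theory of this estimator has a statistical part and an optimization part.

The statistical part is well developed. Peters and Bühlmann [22] proved identifiability under equal noise variances, and Loh and Bühlmann [19] showed that the true DAG then minimizes the least-squares loss. Aragam et al. [2] gave high-dimensional guarantees for globally optimal solutions. Chang and Kim [5] extended the identifiability of the minimum-trace DAG to variances that weakly increase along the causal order.

The optimization part is understood only under similar assumptions. For equal or weakly increasing variances, a greedy *top-down* algorithm finds the optimum [7, 21, 5]. Deng et al. [10] asked whether a tractable solution path leads to a global minimum, and constructed one for two variables. Rey et al. [23] proved landscape results for non-negative weights and equal variances.

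For a general covariance matrix, the problem is often called NP-hard with a reference to Chickering [8] or Chickering et al. [9]. Those results concern discrete variables and different scores. To our knowledge, neither a hardness proof nor a tight approximation guarantee was available for least squares.

There are three reasons to close this gap. **First**, guarantees for the global minimizer are useful to the extent that we can approach it. **Second**, assumptions on the noise variances do not survive a rescaling of the variables, so the methods are routinely run without them. **Third**, it was unknown whether any method has a better worst-case guarantee than the greedy one. Table 1 places our results among earlier ones, and Appendix A discusses further related work.

**Table 1:** Representative results on global optimization over DAGs.

| Paper | Score | Assumption | Result |
|---|---|---|---|
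| [8, 9] | discrete-data scores | none | exact optimization is NP-hard |
| [7, 21, 5] | least squares | monotone variances | top-down is exact |
| [10] | least squares | $d=2$, equal variances | a homotopy method is exact |
| [23] | least squares | $W\ge0$, equal variances | no spurious interior stationary point |
| **This work** | least squares | condition number $\le\kappa$ | best ratio is $\Theta(\kappa/\ln^2\kappa)$ as $\kappa\to\infty$, if P $\ne$ NP |

**Challenges and our solutions.** The first obstacle is that a covariance matrix is symmetric, while a hard ordering problem needs one-way constraints. Our construction has a parallel in Sun, Fang and Schwing [25]. In a relativistic pairing GAN (RpGAN) [17], each sample is scored only against its partner. They evaluate this loss on the directed graph of pairs, where a potential that grows with depth makes all tree edges free, so that only cycles contribute. We construct random variables with the same behavior: each is cheap to predict relative to its partner, and expensive before the partner is known.

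The second obstacle is that a pairing loss with one partner per point is easy to compute. We allow a bounded number of partner sets, and prove a strong gap for the resulting loss. The third obstacle is that the simple determinant bound gives only the ratio $O(\kappa/\ln\kappa)$. We gain the second logarithm by applying it at every greedy step and summing with Hardy's inequality.

**Our contributions.**

- *Can the least-squares DAG be computed or well approximated?* No, unless P = NP. A ratio $c\kappa/\ln^2\kappa$ is NP-hard for large $\kappa$ (Theorem 1), and there is no polynomial-time approximation scheme for any fixed $\kappa>1$ (Theorem 3).
- *Which method has the best guarantee?* Top-down attains the threshold up to a constant factor, with no assumption on how the data were generated (Theorem 2).
- *Does it help if the model is sparse and its variances are mostly comparable?* The hardness persists for bounded in-degree, bounded weights and an arbitrarily small fraction of large noise variances (Corollary 4.1).

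## 2 Difference of Log-Likelihood and Least-Squares Loss

Let $X$ be centered with covariance $\Sigma\succ0$. Define
$$
\ell(W)=\mathbb E\|X-W^\top X\|^2=\operatorname{tr}\big[(I-W)^\top\Sigma(I-W)\big],\qquad \mathrm{OPT}(\Sigma)=\min_{W\text{ acyclic}}\ell(W).
$$
The input is a rational matrix $\Sigma$. An algorithm has *ratio* $\alpha$ if it always returns an acyclic $W$ with $\ell(W)\le\alpha\,\mathrm{OPT}(\Sigma)$. Ratios do not change when $\Sigma$ is multiplied by a positive number.

For an order $\pi$ of the variables, the *pivot* $D_j^\pi$ is the residual variance of the linear regression of $X_j$ on its predecessors. For $R\subseteq[d]$, let $\Sigma_{R|R^c}=((\Sigma^{-1})_{RR})^{-1}$ be the Schur complement. It is the covariance of the residuals of $X_R$ after regression on $X_{R^c}$. We use the following standard facts.

**Claim 2.1.**

(a) $\mathrm{OPT}(\Sigma)=\min_\pi\sum_jD_j^\pi$.

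(b) A pivot cannot increase when its set of predecessors grows.

(c) If $R$ is a final segment of $\pi$, then $\prod_{j\in R}D_j^\pi=\det\Sigma_{R|R^c}$.

(d) If $I\preceq\Sigma\preceq\kappa I$, then $I\preceq\Sigma_{R|R^c}\preceq\kappa I$ for every non-empty $R$, and all pivots lie in $[1,\kappa]$.

Parts (a) and (b) hold because the loss splits into separate regressions once a topological order is fixed. Part (c) is the Cholesky factorization. For (d), the spectrum of $(\Sigma^{-1})_{RR}$ lies in $[1/\kappa,1]$, and every pivot is a diagonal entry of a Schur complement.

By (c), the unpenalized Gaussian likelihood score $\sum_j\ln D_j^\pi$ equals $\ln\det\Sigma$ for every order. The least-squares loss does depend on the order: it asks us to spread a fixed product evenly among the pivots. By (d), every order has ratio at most $\kappa$.

The **top-down algorithm** [7] builds an order from the front. At each step it appends a remaining variable whose residual variance, given the variables already placed, is smallest. It then regresses each variable on its predecessors. This takes $O(d^3)$ arithmetic operations.

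## 3 Pairing in a Covariance Matrix: Intuition and Toy Results

**The pairing loss.** Suppose each element $u$ of a finite set $U$ has a partner $\varphi(u)\ne u$. Up to normalization, the RpGAN value of this pairing is
$$
\sup_{f:U\to\mathbb R}\ \sum_{u\in U}h\big(f(u)-f(\varphi(u))\big).
$$
Sun et al. [25] evaluate it for concave $h$ by splitting the graph of $\varphi$ into cycles and trees. We use the step function $h(t)=-\mathbf 1[t\le0]$. The negative of the value then counts the elements that do not rank above their partners, under the best $f$.

**One pair.** Fix an integer $L\ge1$ and let $K=4^L$. All variables named $\xi$ or $\varepsilon$ below are independent standard Gaussians. The variables
$$
X_1=2^L\xi_1+\varepsilon_1,\qquad X_2=2^L\xi_2+\varepsilon_2
$$
are independent, so each costs $K+1$. Now add a *ladder*
$$
Z_k=2^L\xi_1+2^k\xi_2+\varepsilon'_k,\qquad k=0,\dots,L.
$$
Once $X_1$ is known, the differences $Z_k-X_1$ start at size $O(1)$ and double at each step, up to $O(1)$ noise. Each of them predicts the next, and the last predicts $X_2$. Hence the order $X_1,Z_0,\dots,Z_L,X_2$ costs $K+O(L)$.

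If we start from $X_2$ instead, every remaining variable contains the unknown term $2^L\xi_1$, and we pay at least $2K$ in total. The symmetric matrix $\Sigma$ therefore encodes a one-way constraint.

**One partner per point.** Give each $u\in U$ a variable $X_u$ and a ladder from $X_{\varphi(u)}$ to $X_u$, so that $d=(L+2)|U|$.

**Claim 3.1.** If the graph of $\varphi$ has $r$ cycles, then $Kr\le\mathrm{OPT}(\Sigma)\le Kr+6d$.

As in the RpGAN loss, trees do not contribute to the leading term. The claim is proved in Appendix B. The next section extends it to pairings whose loss is hard to compute.

## 4 Main Theoretical Results

### 4.1 Results for the Pairing Loss

**Definition 4.1** (pairing system). A pairing system $P$ on a set $U$ of $N$ *keys* is a non-empty set of pairs $(u,B)$, where $u\in U$ and $\emptyset\ne B\subseteq U\setminus\{u\}$. We call $B$ a *partner set* of $u$. A potential $f:U\to\mathbb R$ *supports* $u$ if some partner set $B$ of $u$ satisfies $f(b)<f(u)$ for all $b\in B$. The *pairing loss* is
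$$
g(P)=\min_f\ \#\{u\in U: f\text{ does not support }u\}.
$$
The system is *$q$-bounded* if every partner set has at most $q$ elements, and every key occurs in at most $q$ pairs, either as $u$ or as an element of $B$.

Given $P$ and $L\ge1$, define the variables
$$
X_u=2^L\xi_u+\varepsilon_u,\qquad Z_{u,B,k}=2^L\sum_{b\in B}\xi_b+2^k\xi_u+\varepsilon_{u,B,k}, \tag{1}
$$
for $u\in U$, $(u,B)\in P$ and $0\le k\le L$. There are $d=N+(L+1)|P|$ of them. Their covariance matrix $\Sigma(P,L)$ has integer entries.

**Proposition 1.** Let $K=4^L$ and $\Sigma=\Sigma(P,L)$.

(i) If all partner sets have at most $p$ elements, then
$$
\frac Kp\,g(P)\le\mathrm{OPT}(\Sigma)\le K\,g(P)+(p+5)d .
$$

(ii) If $P$ is $q$-bounded, then $d\le q(L+2)N$ and $I\preceq\Sigma\preceq3q^2(L+2)K\,I$.

**Proposition 2.** There are absolute constants $q$ and $c_0>0$ for which the following holds. Given a 3-CNF formula of size $s\ge2$ and a number $\epsilon\in(0,1/2]$, one can construct in deterministic time $s^{O(\log(1/\epsilon))}$ a $q$-bounded pairing system $P$ on $N$ keys such that:

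(i) if the formula is satisfiable, then $g(P)\le\epsilon N$;

(ii) otherwise, $g(P)\ge c_0N$.

Remark: The constants $q$ and $c_0$ do not depend on $\epsilon$. This is what makes the next theorem tight.

### 4.2 Results for the Least-Squares Loss

**Theorem 1.** There are absolute constants $c_1,C,\kappa_0>0$ such that the following problem is NP-hard for every fixed $\kappa\ge\kappa_0$. Given a $d\times d$ integer matrix with $I\preceq\Sigma\preceq\kappa I$, distinguish between
$$
\text{(i) }\ \mathrm{OPT}(\Sigma)\le Cd\qquad\text{and}\qquad\text{(ii) }\ \mathrm{OPT}(\Sigma)\ge c_1\frac{\kappa}{\ln^2\kappa}\,d .
$$
In particular, no polynomial-time algorithm has a ratio below $(c_1/C)\,\kappa/\ln^2\kappa$ on these inputs, unless P = NP.

**Theorem 2.** Suppose the condition number of $\Sigma$ is at most $\kappa$, where $\kappa>1$. With any tie-breaking rule, the output $W$ of the top-down algorithm satisfies
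$$
\ell(W)\le\min\Big\{d,\ \frac{8\kappa}{\ln^2\kappa}\Big\}\cdot\mathrm{OPT}(\Sigma).
$$
Moreover, $\ell(W)\le d\,\max_jD_j^\pi$ for every order $\pi$.

The constant $\kappa_0$ produced by our proof is very large. A separate reduction shows that hardness begins immediately above $\kappa=1$.

**Theorem 3.** For every $\kappa>1$ there is $\delta>0$ such that achieving ratio $1+\delta$ is NP-hard on matrices with condition number at most $\kappa$.

The proof of Theorem 1 has two further consequences. Below, $\|W\|_1=\sum_{i,j}|W_{ij}|$.

**Corollary 4.1.** Fix $\epsilon>0$. Theorem 1 remains true if case (i) also promises an acyclic $W$ such that:

- $\ell(W)+\|W\|_1\le Cd$;
- every node has at most $C$ parents, and all non-zero weights lie in $\{-1,1,2\}$;
- all but $\epsilon d$ coordinates of $X-W^\top X$ have variance at most $C$.

**Corollary 4.2.** Fix $\delta\in(0,1)$. With no bound on the condition number, no polynomial-time algorithm has ratio $2^{(\log_2d)^{1-\delta}}$, unless NP has quasi-polynomial-time algorithms.

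Propositions 1 and 2 are proved in Appendices B and C. Appendix D combines them to prove Theorem 1 and its corollaries. Theorems 2 and 3 are proved in Appendices E and F.

### 4.3 Discussion of Implications

**Gradient-based methods.** Theorem 1 covers every acyclicity penalty, homotopy schedule and relaxation that runs in polynomial time. For arbitrary covariance matrices, the tractable path sought by Deng et al. [10] therefore does not exist unless P = NP, even if we accept a large constant ratio. We make no claim about their homotopy under equal variances.

**Empirical, penalized and nonlinear losses.** Our instances have the form $\Sigma=I+AA^\top$, where $A$ is an integer matrix with at most $d$ columns. The columns of $[\,I\ A\,]$ and their negatives form a centered data set of at most $4d$ points, whose sample covariance is proportional to $\Sigma$. So the empirical problem is equally hard. By Corollary 4.1, the gap survives a penalty $\lambda\|W\|_1$ with $0\le\lambda\le1$, in the normalization of Theorem 1. For Gaussian $X$, conditional expectations are linear, so the population gap also survives the use of nonlinear regressions.

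**A few exceptional variances.** If $X$ follows a linear model whose noise variances are all at most $C$, then top-down has loss at most $Cd$ by Theorem 2. By Corollary 4.1, allowing an arbitrarily small fixed fraction of exceptions restores the full hardness.

## 5 Case Study of a Path

An explicit example shows that the bound of Theorem 2 is attained up to a constant, with no complexity assumption. Take $N=K=4^L$ keys $1,\dots,N$ and the pairs $(u+1,\{u\})$ for $u<N$. This system is 2-bounded, and $g(P)=1$.

Here $d\le(L+2)K$. Proposition 1 gives $\mathrm{OPT}\le K+6d\le7(L+2)K$, and the condition number is at most $\kappa_L:=12(L+2)K$.

Let top-down break ties in favor of the variables $X_u$, and among those in favor of the largest index. Suppose that $X_{u+1},\dots,X_N$ have been placed and no placed variable involves $\xi_1,\dots,\xi_u$. Any variable that involves one of $\xi_1,\dots,\xi_u$ has coefficient $2^L$ on one of them, and it also has its own noise term. Its residual variance is thus at least $K+1$, with equality for $X_u$. So $X_u$ is the first such variable to be placed.

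By induction, top-down pays $K+1$ for every key, whereas paying for $X_1$ alone would have made all other variables cheap. Since $L+2\le\ln\kappa_L$, its ratio is at least
$$
\frac{K^2}{7(L+2)K}=\frac{\kappa_L}{84(L+2)^2}\ge\frac{\kappa_L}{84\ln^2\kappa_L}.
$$

## 6 Conclusion

We asked whether the least-squares DAG can be computed without assumptions on the noise, and if not, how closely it can be approached. By simulating a pairing loss inside a covariance matrix, we showed that the best polynomial-time ratio for large $\kappa$ is $\Theta(\kappa/\ln^2\kappa)$, unless P = NP. The top-down algorithm attains it. The best ratio as a function of $d$ alone remains open, between the bound of Corollary 4.2 and $d$.

# Appendix

## A Related Work

**Pairing losses.** The relativistic loss is due to Jolicoeur-Martineau [17]. Its evaluation through cycles, trees and a depth potential is due to Sun et al. [25], who used it to rule out bad basins. A similar picture appears in our hard instances. The proof of Claim 3.1 follows their decomposition, and Step 2 of Appendix C uses a depth potential of the same kind.

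**Greedy orders.** Top-down and bottom-up procedures for DAG learning appear in [7, 13, 21]. The fact that a greedy order minimizes the largest pivot, which gives the factor $d$ in Theorem 2, is the ordering argument of V-BLAST [26]. We are not aware of an earlier bound of order $\kappa/\ln^2\kappa$. The doubling in our ladder is the familiar exponential growth of inverses of triangular matrices [15], and the term $2^L\sum_b\xi_b$ acts like a one-time pad.

**Seed selection.** The pairing loss equals the smallest number of keys from which all others follow by the rules "$B$ implies $u$". This is the minimum key problem [20], which is closely related to target set selection [18, 6]. Chen [6] proved a $2^{\log^{1-\delta}n}$ hardness bound for target set selection, including on bounded-degree graphs. A large ratio alone does not give Theorem 1. We need a *constant fraction* of all keys to be unsupported in the negative case, and Proposition 2 provides this. Its completion step is the standard expander decoding argument [24].

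**Balanced orders.** Near the identity matrix, the least-squares loss becomes a quadratic version of the balanced vertex ordering problem of Biedl et al. [4]. Appendix F gives a direct reduction to that version.

## B Proofs of Proposition 1 and Claim 3.1 (Simulating the Pairing Loss)

**Step 1: From a potential to a DAG.** Let $f$ attain $g(P)$. Go through the keys in non-decreasing order of $f$.

- If $u$ is unsupported, append $X_u$ to the order.
- Otherwise, choose a partner set $B$ with $f(b)<f(u)$ for all $b\in B$, and append $Z_{u,B,0},\dots,Z_{u,B,L},X_u$.

Finally append all unused ladders, each in increasing order of $k$. The ladder of every pair $(u,B)$ now comes after all $X_b$ with $b\in B$.

Fix a pair $(u,B)$, and abbreviate $Z_k=Z_{u,B,k}$, $\varepsilon'_k=\varepsilon_{u,B,k}$, $\bar X=\sum_{b\in B}X_b$ and $\bar\varepsilon=\sum_{b\in B}\varepsilon_b$. By (1),
$$
\begin{aligned}
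Z_0-\bar X&=\xi_u+\varepsilon'_0-\bar\varepsilon,\\
Z_k-2Z_{k-1}+\bar X&=\varepsilon'_k-2\varepsilon'_{k-1}+\bar\varepsilon\qquad(1\le k\le L),\\
X_u-Z_L+\bar X&=\varepsilon_u-\varepsilon'_L+\bar\varepsilon .
\end{aligned}\tag{2}
$$
Use the first two lines as the residuals of the ladder variables. Use the third line, with the chosen $B$, for each supported key. These residuals have variance at most $p+5$. For an unsupported key, give $X_u$ no parents, at cost $K+1$. All parents precede their children, so this defines an acyclic $W$ with
$$
\ell(W)\le Kg(P)+(p+5)d.
$$

**Step 2: From an order to a potential.** The *masks* of a variable are the key $u$ for $X_u$, and the keys in $B$ for $Z_{u,B,k}$. A variable has at most $p$ masks, and it has coefficient $2^L$ on $\xi_b$ for each mask $b$.

Fix any order. Let $s(u)$ be the position of the first variable with a non-zero coefficient on $\xi_u$. Put
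$$
f(u)=\begin{cases}s(u)&\text{if $u$ is a mask of the variable at position }s(u),\\ s(u)+\tfrac12&\text{otherwise.}\end{cases}
$$
In the second case that variable is some $Z_{u,B,k}$. Each $b\in B$ either has $s(b)<s(u)$, or has $s(b)=s(u)$ and is a mask there. Either way $f(b)\le s(u)<f(u)$, so $u$ is supported.

Hence at least $g(P)$ keys fall under the first case, and they occupy at least $g(P)/p$ distinct positions $s(u)$. No variable before position $s(u)$ involves $\xi_u$. The regression residual at that position therefore retains the term $2^L\xi_u$, and the pivot is at least $K$. Claim 2.1(a) now gives (i).

**Step 3: Size and spectrum.** We have $|P|\le qN$, so $d\le q(L+2)N$. Write $\Sigma=I+AA^\top$, where $A$ holds the non-negative coefficients of the $\xi_u$ in (1). Its row sums are at most $(q+1)2^L$, and its column sums are at most $q(L+2)2^L$. The squared operator norm of $A$ is at most the product of these bounds. Thus
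$$
\lambda_{\max}(\Sigma)\le1+q(q+1)(L+2)K\le3q^2(L+2)K.\qquad\square
$$

**Proof of Claim 3.1.** By Proposition 1(i) with $p=1$, it suffices to show $g(P)=r$. The cycles of $\varphi$ are disjoint, and on each of them a key of smallest potential is unsupported. So $g(P)\ge r$.

Conversely, choose one root on each cycle. Iterating $\varphi$ from any key $u$ eventually reaches a root. Let $f(u)$ be the number of steps needed. Then $f(u)=f(\varphi(u))+1$ for every non-root, so only the $r$ roots are unsupported. $\square$

## C Proof of Proposition 2 (A Gap for the Pairing Loss)

**Proof sketch.** In a graph, the vertices that rank above all their neighbors form an independent set. We work with $t$-tuples of vertices, and ask each tuple to rank above its neighbors in nearly a third of its coordinates. A large independent set achieves this for all but an exponentially small fraction of tuples. If there is no large independent set, a constant fraction of tuples fail. An expander implements the count with partner sets of bounded size.

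We use two published results.

**Fact 1.** There is $\eta\in(0,1/30]$, with $1/\eta$ an integer, and a polynomial-time map from 3-CNF formulas to graphs $G=(V,E)$ with all degrees between 2 and 6, such that the following holds with $n=|V|$. If the formula is satisfiable, $G$ has an independent set of size $n/3$. Otherwise every independent set has size at most $(1/3-10\eta)n$.

Indeed, Feige [11, Proposition 2.1.2] shows that for some $\gamma>0$ it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\gamma$ fraction of clauses can be satisfied. This holds for formulas with three literals per clause and five occurrences per variable. Create a triangle for each clause and join opposite literals. The independence number of this graph is the largest number of simultaneously satisfiable clauses. Take $\eta\le\gamma/30$.

For a $\Delta$-regular undirected multigraph on $[t]$, let $\Gamma(i)$ be the set of neighbors of $i$. For $J\subseteq[t]$, let $J[i]$ be the fraction of the $\Delta$ edges at $i$ that lead into $J$.

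**Fact 2.** There is $\Delta=\Delta(\eta)$ such that, for every perfect square $t$, one can construct in time $\mathrm{poly}(t)$ a $\Delta$-regular multigraph on $[t]$ with
$$
\#\Big\{i:\ \big|J[i]-|J|/t\big|\ge\eta\Big\}\le\eta^2|J|\qquad\text{for all }J\subseteq[t]. \tag{3}
$$

Indeed, the 8-regular Margulis–Gabber–Galil graph on $t$ vertices has all non-trivial eigenvalues at most $5\sqrt2$ in absolute value [12; 16, Theorem 8.2]. A fixed power of it has normalized non-trivial eigenvalues at most $\eta^2$ in absolute value. Then $\sum_i(J[i]-|J|/t)^2\le\eta^4|J|$, which implies (3).

**Step 1: Build the system.** Let $t$ be the smallest perfect square such that $\eta t$ is an integer and $e^{-2\eta^2t}\le\epsilon$. Then $t=O(\log(1/\epsilon))$. Put $\beta=1/3-2\eta$.

The set of keys is $U=V^t\times[t]$, so $N=tn^t$. For $v\in V^t$, let $v^{j\to w}$ be $v$ with its $j$-th coordinate replaced by $w$. Define
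$$
\mathcal N(v,j)=\{(v^{j\to w},j):\ w\text{ is adjacent to }v_j\text{ in }G\}.
$$
The key $(v,i)$ has partner sets of two types.

- **Type I:** $\bigcup_{j\in J}\mathcal N(v,j)$, for each $J\subseteq\Gamma(i)$ with $J[i]\ge\beta$.
- **Type II:** $\{v\}\times J$, for each $J\subseteq\Gamma(i)\setminus\{i\}$ with $J[i]\ge1/2$.

These sets are non-empty, do not contain $(v,i)$, and have at most $6\Delta$ elements. A key has at most $2^{\Delta+1}$ partner sets. It lies in Type I sets of at most $6\Delta$ keys, and in Type II sets of at most $\Delta$ keys. So the system is $q$-bounded with $q=(7\Delta+1)2^{\Delta+1}$. It can be constructed in time $n^{O(t)}$.

**Step 2: The satisfiable case.** Let $\mathcal I$ be an independent set of size $n/3$, and put $J_v=\{j:v_j\in\mathcal I\}$. Call $v$ *typical* if $|J_v|\ge(1/3-\eta)t$. By Hoeffding's inequality, the fraction of tuples that are not typical is at most $e^{-2\eta^2t}\le\epsilon$.

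Fix a typical $v$, and let $S_0=\{i:J_v[i]\ge\beta\}$. By (3), at most $\eta^2t$ indices lie outside $S_0$. Starting from $S=S_0$, repeatedly add to $S$ one index $i\notin S$ with $S[i]\ge1/2$.

When this process stops, let $T=[t]\setminus S$. Every $i\in T$ has $T[i]>1/2\ge|T|/t+\eta$. So (3) gives $|T|\le\eta^2|T|$, and $T$ is empty. Let $r_v(i)\in\{0,\dots,t\}$ be the step at which $i$ entered $S$, with $r_v=0$ on $S_0$. For tuples that are not typical, set $r_v\equiv0$. Define
$$
f(v,i)=(t+1)|J_v|+r_v(i).
$$

We check that $f$ supports $(v,i)$ whenever $v$ is typical.

- Suppose $i\in S_0$. Use the Type I set with $J=J_v\cap\Gamma(i)$. If $j\in J_v$ and $w$ is adjacent to $v_j$, then $w\notin\mathcal I$, so $|J_{v^{j\to w}}|=|J_v|-1$. Every key in this partner set has potential at most $(t+1)(|J_v|-1)+t<f(v,i)$.
- Suppose $i\notin S_0$. Use the Type II set with $J=S\cap\Gamma(i)$, where $S$ is the set just before $i$ entered.

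Therefore $g(P)\le\epsilon N$.

**Step 3: The unsatisfiable case.** Let $f$ be any potential. A small perturbation preserves all strict inequalities, so we may assume that $f$ is injective.

For each tuple $v$, let $E_v$ consist of the $\eta t$ indices $i$ with the smallest values $f(v,i)$. Call the corresponding keys *early*. There are $\eta N$ early keys. Put
$$
\tau(v)=\max_{i\in E_v}f(v,i),\qquad H_v=\{j:\ f(b)<\tau(v)\text{ for all }b\in\mathcal N(v,j)\}.
$$

**Step 3.1: The sets $H_v$ are small on average.** A pair $(v,j)$ with $j\in H_v$ is of one of two kinds.

In the first kind, $\tau(v^{j\to w})<\tau(v)$ for every neighbor $w$ of $v_j$. Fix $j$ and the other $t-1$ coordinates of $v$. The values of $v_j$ with this property form an independent set of $G$. So there are at most $(1/3-10\eta)N$ pairs of this kind.

In the second kind, some neighbor $w$ of $v_j$ has $\tau(v^{j\to w})\ge\tau(v)>f(v^{j\to w},j)$. Then $\mathcal N(v,j)$ contains an early key. Each key lies in at most six of the sets $\mathcal N(v,j)$, so there are at most $6\eta N$ pairs of this kind.

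Hence the average of $|H_v|/t$ is at most $1/3-4\eta$. By Markov's inequality, at least an $\eta$ fraction of the tuples satisfy
$$
|H_v|/t\le1/3-3\eta=\beta-\eta. \tag{4}
$$

**Step 3.2: Each such tuple has many unsupported keys.** Let $v$ satisfy (4), and let $i\in E_v$.

Suppose $(v,i)$ is supported through a Type I set given by $J$. Since $f(v,i)\le\tau(v)$, we have $J\subseteq H_v$. Thus $H_v[i]\ge\beta\ge|H_v|/t+\eta$. By (3), this happens for at most $\eta^2t$ indices $i$.

Suppose it is supported through a Type II set given by $J$. Then $J\subseteq E_v$, so $E_v[i]\ge1/2\ge|E_v|/t+\eta$. By (3), this happens for at most $\eta^3t$ indices.

At least $(\eta-\eta^2-\eta^3)t\ge\eta t/2$ keys of $v$ are therefore unsupported. Summing over the tuples that satisfy (4) gives $g(P)\ge c_0N$ with $c_0=\eta^2/2$. $\square$

## D Proofs of Theorem 1 and Its Corollaries (Hardness)

Let $q,c_0$ be as in Proposition 2. Put $\bar\kappa(L)=3q^2(L+2)4^L$, $\kappa_0=\bar\kappa(1)$ and $C=2q+8$.

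**Step 1: The gap for a given $L$.** Apply Proposition 2 with some $\epsilon\le1/K$, where $K=4^L$, and let $\Sigma=\Sigma(P,L)$. By Proposition 1, $I\preceq\Sigma\preceq\bar\kappa(L)I$, and
$$
\begin{aligned}
\mathrm{OPT}(\Sigma)&\le N+(q+5)d\le(q+6)d&&\text{if the formula is satisfiable},\\
\mathrm{OPT}(\Sigma)&\ge\frac{c_0KN}{q}\ge\frac{c_0K}{q^2(L+2)}\,d&&\text{otherwise.}
\end{aligned}\tag{5}
$$

**Step 2: Choose $L$.** Given $\kappa\ge\kappa_0$, take the largest $L\ge1$ with $\bar\kappa(L)\le\kappa$, and take $\epsilon=1/K$. For fixed $\kappa$ the reduction runs in polynomial time. We have $L\le\ln\kappa$ and $\kappa<\bar\kappa(L+1)\le48q^2LK$. Since $L+2\le3L$, the second line of (5) gives
$$
\mathrm{OPT}(\Sigma)\ge\frac{c_0}{144q^4}\cdot\frac{\kappa}{\ln^2\kappa}\,d .
$$
This proves Theorem 1 with $c_1=c_0/(144q^4)$. $\square$

**Proof of Corollary 4.1.** Apply Proposition 2 with $\min\{\epsilon,1/K\}$ instead. In the satisfiable case, consider the matrix $W$ defined by (2). Each node has at most $q+1$ parents, with weights in $\{-1,1,2\}$ whose absolute values sum to at most $q+2$. Hence $\ell(W)+\|W\|_1\le(2q+8)d$. Only the unsupported keys have residual variance above $q+5$, and there are at most $\epsilon N\le\epsilon d$ of them. $\square$

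**Proof of Corollary 4.2.** For a formula of size $s$, take $L=\lceil(\log_2s)^{1/\delta}\rceil$ and $\epsilon=4^{-L}$. Both the running time and $d$ are at most $2^{O(L\log s)}$, which is quasi-polynomial in $s$. Moreover $\log_2d=O(L^{1+\delta})$, so $(\log_2d)^{1-\delta}=O(L^{1-\delta^2})<L$ for large $s$. The ratio between the two bounds in (5) is $\Omega(4^L/L)$, which exceeds $2^L$ for large $s$. An algorithm with the stated ratio would therefore decide satisfiability in quasi-polynomial time. $\square$

## E Proof of Theorem 2 (Top-Down Algorithm)

Rescale so that $I\preceq\Sigma\preceq\kappa I$, and put $\Lambda=\ln\kappa$. Number the variables in *reverse* top-down order, so that $X_m$ is chosen when the remaining set is $[m]$. Let $D_m$ be its pivot, and let $D_m^*$ be its pivot in an optimal order. Put
$$
x_m=\ln D_m,\qquad y_m=\ln D_m^*,\qquad S_m=x_1+\dots+x_m,\qquad S_0=0 .
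$$
By Claim 2.1, we have $x_m,y_m\ge0$ and $\mathrm{OPT}=\sum_me^{y_m}\ge d$. Also $S_m=\ln\det\Sigma^{(m)}$, where $\Sigma^{(m)}=\Sigma_{[m]|[m]^c}$.

**Step 1: The largest pivot.** Let $\pi$ be any order, and let $j$ be the element of $[m]$ that comes first in $\pi$. All its predecessors in $\pi$ lie outside $[m]$. By Claim 2.1(b) and the greedy rule, $D_m\le\Sigma^{(m)}_{jj}\le D_j^\pi$. This gives $\ell(W)\le d\max_jD_j^\pi$, and in particular $\ell(W)\le d\cdot\mathrm{OPT}$.

**Step 2: Compare with the optimal order.** Place the variables outside $[m]$ first, followed by those in $[m]$ in their optimal relative order. Each $j\in[m]$ keeps all its predecessors from the optimal order, so its pivot is at most $D_j^*$. By Claim 2.1(c),
$$
0\le S_m\le y_1+\dots+y_m . \tag{6}
$$

**Step 3: Bound each greedy pivot.** Convexity of the exponential gives $\mu\le1+(\kappa/\Lambda)\ln\mu$ for $\mu\in[1,\kappa]$. The eigenvalues of $\Sigma^{(m)}$ lie in this interval, and $D_m$ is its smallest diagonal entry. Hence
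$$
D_m\le\frac{\operatorname{tr}\Sigma^{(m)}}m\le1+\frac\kappa\Lambda\cdot\frac{S_m}m .
$$
If $x_m\le\Lambda/2$, then $D_m\le\sqrt\kappa$. Otherwise we may multiply the last term by $2x_m/\Lambda>1$. In both cases,
$$
D_m\le\sqrt\kappa+\frac{2\kappa}{\Lambda^2}\cdot\frac{x_mS_m}m . \tag{7}
$$

**Step 4: Sum the bounds.** We have $x_mS_m\le x_m(S_m+S_{m-1})=S_m^2-S_{m-1}^2$. Summation by parts gives
$$
\sum_{m=1}^d\frac{x_mS_m}m\le\frac{S_d^2}d+\sum_{m=1}^{d-1}\frac{S_m^2}{m(m+1)} .
$$
By (6) and Cauchy–Schwarz, the first term is at most $\sum_my_m^2$. Hardy's inequality [14, Theorem 326] states that $\sum_m\big(\frac1m\sum_{j\le m}y_j\big)^2\le4\sum_my_m^2$ for non-negative $y_j$. Together with (6), it bounds the second term by $4\sum_my_m^2$.

For $y\ge0$ we have $y^2\le4e^{-2}e^y$. Thus $\sum_my_m^2\le4e^{-2}\,\mathrm{OPT}$. The same inequality at $y=\Lambda/2$ gives $\sqrt\kappa\le16e^{-2}\kappa/\Lambda^2$. Summing (7) and using $d\le\mathrm{OPT}$, we obtain
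$$
\ell(W)=\sum_mD_m\le\frac{16+40}{e^2}\cdot\frac\kappa{\Lambda^2}\,\mathrm{OPT}\le\frac{8\kappa}{\ln^2\kappa}\,\mathrm{OPT}.\qquad\square
$$

## F Proof of Theorem 3 (Hardness Near the Identity)

Maximum cut on cubic graphs is NP-hard to approximate within some constant factor [1]. A cubic graph on $n$ vertices has a cut with at least $3n/4$ edges. Hence, for some absolute $\gamma>0$, it is NP-hard to find a cut within $\gamma n$ edges of the maximum. Let $G$ be such a graph, and let $z$ be the smallest number of edges left uncut by a cut.

**Step 1: Build the matrix.** Create nodes $v$ and $v'$ for each vertex $v$ of $G$, and a node $e$ for each edge. Then $d=7n/2$. Join $v$ to each incident $e$ with weight 1, and to $v'$ with weight 3. Set $c_v=3$, $c_{v'}=3/2$ and $c_e=1$.

Let $a\in(0,1/12]$ be rational, and choose a rational $\theta\in[1,2]$ with $|\theta^2-3|\le a$. Let $M$ be the symmetric matrix with $M_{ve}=1$ for incident pairs, $M_{vv'}=\theta$, and all other entries zero. Define
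$$
\Sigma=I+aM+a^2\operatorname{diag}(c).
$$
Since $\|M\|\le5$, we have $\|\Sigma-I\|\le6a$. The condition number is thus at most $\kappa$ when $a$ is small. All constants in $O(\cdot)$ below are absolute.

**Step 2: Expand the loss.** Fix an order $\pi$ and a node $j$. Let $R$ be the set of predecessors of $j$, and let $w_j$ be the total weight joining $j$ to $R$. We have $\|(\Sigma_{RR})^{-1}-I\|=O(a)$ and $\|M_{Rj}\|^2=w_j+O(a)$, with $w_j\le6$. Therefore
$$
D_j^\pi=1+a^2c_j-a^2M_{jR}(\Sigma_{RR})^{-1}M_{Rj}=1+a^2(c_j-w_j)+O(a^3).
$$
Now use $D=1+\ln D+\frac12(D-1)^2+O(|D-1|^3)$ for $D\in[1/2,3/2]$, and sum over $j$. By Claim 2.1(c),
$$
\sum_jD_j^\pi=d+\ln\det\Sigma+\frac{a^4}2Q(\pi)+O(a^5n),\qquad\text{where }Q(\pi)=\sum_j(c_j-w_j)^2. \tag{8}
$$

**Step 3: Relate orders to cuts.** Each node $v'$ contributes $9/4$ to $Q$ in every order.

Given a cut $(V_0,V_1)$, place the nodes in five groups: the $v'$ with $v\in V_0$, then $V_0$, then the edge nodes, then $V_1$, and finally the $v'$ with $v\in V_1$. Every vertex node has $w_v=3$. An edge node contributes 1 if it is uncut and 0 otherwise. So $\min_\pi Q(\pi)\le9n/4+z$.

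Conversely, given $\pi$, put $v\in V_0$ if $v'$ precedes $v$, and $v\in V_1$ otherwise. Call an incident pair $(v,e)$ *misplaced* if $v\in V_0$ and $e$ precedes $v$, or if $v\in V_1$ and $e$ follows $v$. A vertex with $k$ misplaced pairs contributes $k^2\ge k$ to $Q$. An uncut edge with no misplaced pair has $w_e\in\{0,2\}$ and contributes 1. Hence this cut leaves at most $Q(\pi)-9n/4$ edges uncut.

**Step 4: Conclude.** Suppose an algorithm has ratio $1+a^5$, and let $\pi$ be a topological order of its output. Since $\mathrm{OPT}\le\operatorname{tr}\Sigma\le2d$, we have $\sum_jD_j^\pi\le\mathrm{OPT}+2a^5d$. By (8), $Q(\pi)\le\min Q+O(an)$. Step 3 then yields a cut with at most $z+O(an)$ uncut edges.

Fix $a$ so small that the error is below $\gamma n$ and the condition number is at most $\kappa$. The theorem follows with $\delta=a^5$. $\square$
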